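# Rehash or Pay: Near-Optimality of Linear Sketches for Aggregation Modulo a Power of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning with secure aggregation needs compressors whose outputs can be added. FedSSA uses a linear sketch and draws new hash functions in every round. We ask whether a nonlinear encoder could do much better, or could do without the new hash functions. We study one aggregation of $K$ vectors in $\mathbb Z_q^d$ with $q=2^L$, where each client sends $b$ bits and the inputs may be arbitrary residues. We prove three results, in which tildes hide polynomial factors in $L$ and in logarithms. (i) For $K\ge3$, every scheme is simulated, within any constant statistical distance, by a linear sketch of $\tilde O(b^{1+1/(K-2)})$ bits. The sketch is fixed if the scheme uses no shared randomness. (ii) Without shared randomness and for $q\ge4$, an unbiased estimate of a sum in $\{\pm1\}^d$ has relative second moment at least $\frac12(d/(b\Lambda))^{K-1}$, where $\Lambda=\mathrm{poly}(K,L,\log d)$. Rehashing achieves about $dL/b$. (iii) Without shared randomness, testing whether the sum is zero takes $\tilde\Theta(d^{1-1/K})$ bits per client for every $K\ge2$. This extends the classical square-root law for equality to any number of parties.**

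## I. INTRODUCTION

In federated learning (FL) with secure aggregation, the server learns only a modular sum of what the clients send [2]. A compressor is useful in this setting only if its outputs remain meaningful after addition. FedSSA [1] meets this requirement through two choices. It applies a *linear sketch* to quantized updates, and it uses *periodic rehashing*, which gives all parties fresh common hash functions in each round.

The analysis in [1] shows that these choices give an unbiased estimate with variance proportional to the compression ratio. Its experiments show a large loss of accuracy when rehashing is switched off. This evidence concerns particular sketches. It leaves open whether some nonlinear encoder compresses much better, and whether the clients' private coins could replace rehashing.

Existing theory covers two extremes. With at least $10dL$ clients, Hosseini, Lovett and Yaroslavtsev turn any one-way protocol into a randomized linear sketch [3]. With two clients and no shared randomness, testing equality takes $\Theta(\sqrt d)$ bits [4]–[6]. FL operates between these extremes: the experiments in [1] have about ten clients per round and millions of coordinates.

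In this paper, we answer both questions for aggregation modulo a power of two, when the scheme must handle arbitrary residues as inputs. Three clients already force a scheme to behave like a linear sketch of nearly quadratic size, and logarithmically many clients make the size nearly linear. Without rehashing, the second moment of an unbiased estimate grows exponentially in the number of clients, once the compression ratio exceeds $\mathrm{poly}(K,L,\log d)$. Merely recognizing a zero sum then takes $\tilde\Theta(d^{1-1/K})$ bits, against $2L$ bits with rehashing.

All three results follow from one entropy inequality. It states that, outside a small linear quotient, the fractions of information revealed by different clients *multiply* when their inputs are added.

## II. BACKGROUND AND MOTIVATION

### A. Aggregation Schemes

Let $G=\mathbb Z_q^d$ with $q=2^L$. Client $i$ holds $x_i\in G$, and the target is $g=x_1+\dots+x_K$. In a *$b$-bit scheme*, with $b\ge1$, each client uses its input and private coins to choose one of $2^b$ messages. The server applies a randomized decoder to the messages. Encoders and decoders are arbitrary. We distinguish three types of scheme.

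- **Static.** The parties share no randomness. Hash functions chosen once at setup are part of the encoders, so inputs may depend on them.
- **Rehashing.** All parties see a fresh seed that is independent of the inputs.
- **Sequential.** In addition to the seed, each client sees all earlier messages.

We let the server see the individual messages. Our lower bounds therefore also hold when it sees only their sum.

### B. Linear Sketches

An *$m$-bit linear sketch* is a map $x\mapsto x+V$, where $V\le G$ is a subgroup of index at most $2^m$. It is additive, since the clients' sketches sum to $g+V$. A fixed sketch cannot distinguish $g$ from $g+v$ for any $v\in V$. Rehashing avoids this blind spot by making $V$ random.

### C. Motivation

Private coins can also move the blind spot. For example, each client may send its own random subset of coordinates. The server then learns the sum only where all $K$ subsets meet. Our goal is to show that nonlinear encoders suffer from essentially the same loss. Table I compares the outcome with earlier bounds.

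| Question | Earlier bound | This paper |
|---|---|---|
| Bits in a simulating linear sketch | $O(bL)$ if $K\ge10dL$ [3] | $\tilde O(b^{1+1/(K-2)})$ if $K\ge3$ |
| Bits per client in a static zero test | $\Omega(\sqrt d)$ [4], [5] | $\tilde\Theta(d^{1-1/K})$ |

Table I: Bounds for aggregation over $\mathbb Z_{2^L}^d$.

## III. OVERVIEW

### A. Goals and Challenges

Suppose that the inputs are uniform. A message then leaves its sender's input at most $b$ bits short of full entropy on average. We want one subgroup $V$ on whose cosets the sum remains almost uniform given the messages.

**Challenge 1 (C1): One subgroup for all messages.** A subgroup that depends on the messages gives only a randomized sketch, which says nothing about the need for rehashing.

**Challenge 2 (C2): The correct dependence on $K$.** The standard almost-periodicity bounds have codimension quadratic in $b$ or larger (Section VI). A quadratic bound cannot improve on $\sqrt d$.

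### B. Our Solution

**Stable sources.** For C1, we carry the messages as side information throughout. After conditioning on a few linear forms, no linear projection has much missing entropy. Using the entropic polynomial Freiman–Ruzsa theorem [7], we show that adding two such sources removes most of their missing entropy.

**Repeated observations.** For C2, we compare one observation of an input with two independent observations. The second observation nearly doubles the missing entropy of the sum, up to a controlled redundancy term. That quantity is bounded, so iterating the comparison shows that it was very small to begin with.

## IV. ANALYSIS

We state the simulation theorem (Section IV-A), the lower bounds without rehashing (Section IV-B), and the underlying inequality (Section IV-C). Appendices A and B contain the proofs. Logarithms are base two, and $c$ denotes an absolute constant that may change between statements. In Theorems 1–3, $G=\mathbb Z_{2^L}^d$.

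### A. Near-Optimality of Linear Sketches

Let $\mathrm{Out}_g$ be the law of the server's output when the inputs are uniform subject to having sum $g$.

**Theorem 1.** *Let $K\ge3$ and $0<\tau\le1/2$, and put*
$$m=b\,(b/\tau^2)^{1/(K-2)}\,\big(2L\log(b/\tau)\big)^c .$$
*For every $b$-bit scheme of any of the three types, there are a random $m$-bit linear sketch $V$ and a randomized decoder with the following property. For every $g\in G$, given only $g+V$ and the sketch's seed, the decoder's output is within total variation distance $\tau$ of $\mathrm{Out}_g$. If the scheme is static, $V$ can be taken to be fixed.*

The theorem applies to any task whose acceptable answers depend only on $g$, such as norm estimation or top-$k$ recovery. A scheme with failure probability $\epsilon$ on every input yields a sketch with failure probability at most $\epsilon+\tau$.

### B. The Necessity of Rehashing

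**Theorem 2.** *Let $K\ge2$ and $q\ge4$. Suppose that a static $b$-bit scheme outputs $\hat g\in\mathbb R^d$ with*
$$\mathbb E\hat g=g,\qquad \mathbb E\|\hat g\|_2^2\le\omega d$$
*for all inputs in $G^K$ whose modular sum $g$ lies in $\{\pm1\}^d$. Then*
$$\omega\ge\frac12\Big(\frac d{b\Lambda}\Big)^{K-1},\qquad \Lambda=(2KL\log 2d)^c .$$

For a function $F$ on $G$, let $V_F=\{v:F(\cdot+v)=F\}$ and $r(F)=\log[G:V_F]$. Thus $r(F)$ is the size of the smallest fixed linear sketch that determines $F$.

**Theorem 3.** *Let $K\ge2$. If a static $b$-bit scheme outputs $F(g)$ with probability at least $2/3$ on every input in $G^K$, then*
$$r(F)\le b^{K/(K-1)}(2L\log 2b)^c .$$
*In particular, testing whether $g=0$ requires $b\ge d^{1-1/K}/(2L\log2d)^c$.*

### C. The Product Inequality

A *source* is a random element $X$ of a finite abelian group $G$, together with finitely valued side information $Z$. Its *deficiency*, and its deficiency within the cosets of $V\le G$, are
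$$\delta(X)=\log|G|-H(X\mid Z),\qquad \delta_V(X)=\log|V|-H(X\mid X+V,Z).$$
Sources are independent if the pairs $(X,Z)$ are independent. Their sum carries all of their side information.

**Theorem 4.** *Let $G$ be a finite abelian group with $2^LG=0$, and let $1\le b\le R$. For independent sources $X_1,\dots,X_k$ of deficiency at most $b$, there is a subgroup $V$, not depending on the values of the side information, such that*
$$\log[G:V]\le R\,(2kL\log2R)^c,\qquad \delta_V(X_1+\dots+X_k)\le R\,(b/R)^k. \tag{1}$$

## V. EVALUATION OF THE BOUNDS

We compare the theorems with explicit schemes.

**Unbiased estimation.** Split the coordinates into $r$ blocks. With rehashing, all clients send the same random block, and the server multiplies its sum by $r$. This gives $\omega=r$ with $L\lceil d/r\rceil$ bits.

Without rehashing, each client sends its own random block and its index. The server outputs $r^K$ times the block sum if all indices agree, and zero otherwise. This is unbiased with $\omega=r^K$. The exponent in Theorem 2 is therefore within one of the best possible.

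**Zero testing.** With rehashing, two random linear forms modulo $q$ use $2L$ bits and miss a nonzero sum with probability at most $1/4$.

For a static scheme, let $A\in\{0,1\}^{N\times d}$ generate a binary code with $30\le N=O(d)$ and distance at least $N/10$. If $g\ne0$, write $g=2^ag'$ with $a<L$ and $g'\not\equiv0\pmod2$. Then $Ag$ has at least $N/10$ nonzero entries modulo $q$.

Each client sends each entry of $Ax_i$, with its index, independently with probability $p=(30/N)^{1/K}$. Some nonzero entry of $Ag$ is covered by all clients except with probability at most $e^{-3}$. A client that selects more than $2pN$ entries sends nothing. For $K\le\log d$, this adds at most $Ke^{-pN/3}=o(1)$ to the error. For larger $K$ or bounded $d$, clients send their whole inputs.

The cost is $O(d^{1-1/K}(L+\log d))$ bits, so Theorem 3 is tight up to its hidden factors. Giving each client its own slot makes the sampling scheme additive at a further factor $K\le\log d$. The example also shows that, for fixed sketches, the exponent in Theorem 1 cannot be lowered below $1+1/(K-1)$.

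**Short streams.** For $L=1$, a streaming algorithm with $b$ bits of memory that handles $Kd$ coordinate flips gives a sequential scheme: the clients pass its state along. By Theorem 1, streams of length $3d$ yield sketches of size $\tilde O(b^2)$, and streams of length $O(d\log 2b)$ yield size $\tilde O(b)$. The simulation in [3] obtains size $O(b)$ from streams of length $\Omega(d^2)$.

**Scope.** The hard inputs wrap around modulo $q$, although in Theorem 2 their sum is small. We prove nothing about odd moduli, or about schemes that need only handle small individual updates. The theorems concern one aggregation and are not convergence bounds. The constant $c$ is large, and the simulation need not be computationally efficient.

## VI. RELATED WORK

**Sketches in FL.** FetchSGD [8] and FedSSA [1] aggregate linear sketches. Chen et al. [9] study the communication cost of private mean estimation under secure aggregation. Adaptive attacks [10], [11] limit the reuse of a linear sketch. Our bounds allow nonlinear encoders with fresh private coins.

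**Optimality of linear sketches.** Li, Nguyen and Woodruff [12] linearize algorithms for very long streams. Kannan et al. [13] ask for such a result over $\mathbb F_2$ with two parties, a case that Theorem 1 does not cover. Our reduction for sequential schemes follows [3], with Theorem 4 replacing their Fourier estimate.

**Private-coin messages.** The two-party bounds are due to Newman and Szegedy [4], Babai and Kimmel [5], and Ambainis [6]. The last step of Theorem 3 uses the sampling idea of [5]. Fischer, Oshman and Zwick [14] extend the square-root bound to general multiparty functions. Two further bounds hold even for quantum messages. Gavinsky, Ito and Wang [15] prove $\Omega(d^{1-2/K})$ per party for a different problem, Gap-Parity. Montealegre, Rapaport and Valenzuela [16] prove $\Omega(\min\{d/K,K\})$ per party for the binary zero test.

**Additive combinatorics.** Sanders [17] finds subspaces of codimension $O(b^4)$ in fourfold sums of sets of density $2^{-b}$. Fei [18] and Hosseini, Kelley and Lovett [19] obtain $O(b^3)$, and [19] obtains $O(b^2)$ for eightfold sums. Our Lemma 2 adapts the fibring and endgame argument of Gowers, Green, Manners and Tao [7]. It is a counterpart, for deficiency, of the moderate-doubling theorem of Cohen and Zakharov [20]. We also use Arıkan's polarization transform [21], the sifting method of Kelley and Meka [22], and a density-restoring partition as in [23].

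## VII. CONCLUSION

For sums of arbitrary residues modulo a power of two, both design choices of FedSSA are close to forced. With three or more clients, nonlinear encoders gain at most a polynomial factor over linear sketches, with an exponent that vanishes as $K$ grows. Private coins are a poor substitute for rehashing, and for zero testing their power is determined up to logarithmic factors. Extending these results to integer inputs without wraparound remains open.

## APPENDIX A
## PROOF OF THEOREM 4

We first prove the inequality for two sources over $\mathbb F_2^n$, and then extend it to more sources and larger moduli.

**Conventions.** Entropies and mutual informations are conditioned on the side information of all sources involved. We write $\delta(X\mid E)$ when $E$ is appended to that information. A prime denotes an independent copy of a source.

The *fiber* of $X$ over $V$ is obtained by appending $X+V$ to the side information and subtracting a fixed representative of this coset. It is a source in $V$ of deficiency $\delta_V(X)$. The chain rule and monotonicity of conditional entropy give three facts.

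- **(F1)** More side information cannot decrease $\delta$ or $\delta_V$. Adding an independent source cannot increase them.
- **(F2)** For $V\le V'$, we have $\delta_{V'}(X)=\delta_V(X)+\delta_{V'/V}(X+V)$.
- **(F3)** For $V\le V'$, replacing the summands by their fibers over $V'$ cannot decrease $\delta_V$ of a sum.

Until Section A-G, the group is $\mathbb F_2^n$, and $W$ denotes a space of linear forms. Write $X_W=X+W^\perp$, and write $X^W$ for the fiber over $W^\perp$. The quantity $\delta(X_W)=\dim W-H(X_W)$ is nondecreasing in $W$. For $W\le W'$,
$$\delta(X)=\delta(X_W)+\delta(X^W),\qquad \delta\big((X^W)_{W'/W}\big)=\delta(X_{W'})-\delta(X_W). \tag{2}$$

Call $X$ *$\lambda$-stable* if $\delta(X_W)\le\lambda\dim W$ for every $W$. Let $X^+$ be $X$ with $X+X'$ and the side information of $X'$ appended. Then
$$\delta(X^+)+\delta(X+X')=2\delta(X). \tag{3}$$
The sources $(X^+)^W$ and $(X^W)^+$ have equivalent side information, so we identify them.

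Densities, convolutions and norms use the uniform probability measure. A density is *$\lambda$-spread* if its average on every affine subspace of codimension $r$ is at most $2^{\lambda r}$.

**Imported results.** For random variables without side information, put $\operatorname{dist}[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies.

*Fact 1* ([7, Theorem 1.8]). For every $A$ in $\mathbb F_2^n$, there is a subspace $V$ whose uniform distribution $U_V$ satisfies $\operatorname{dist}[A;U_V]\le6\operatorname{dist}[A;A]$. With $W=V^\perp$, this reads
$$H(A_W)+\delta(A^W)\le12\operatorname{dist}[A;A].$$

*Fact 2* (entropic Balog–Szemerédi–Gowers, [7, Lemma A.2]). For jointly distributed $A,B$ and $T=A+B$,
$$\mathbb E_{t\sim T}\operatorname{dist}[(A\mid T=t);(B\mid T=t)]\le3I(A;B)+2H(T)-H(A)-H(B).$$

**Lemmas.** Lemma 1 produces stable sources, and Lemma 2 shows that they mix. Lemmas 3 and 4 let us handle dependent summands. Lemma 5 compares one observation with two, and Lemma 6 iterates that comparison. No constant depends on $n$.

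**Lemma 1.** *If $W$ maximizes $\sum_i\delta((X_i)_W)-\lambda\dim W$, then every $X_i^W$ is $\lambda$-stable, and $\lambda\dim W\le\sum_i\delta((X_i)_W)$.*

**Lemma 2.** *For $0<\theta\le1/2$, there is $\lambda\ge\theta^c$ such that every $\lambda$-stable source satisfies $\delta(X+X')\le\theta\delta(X)$.*

**Lemma 3.** *For $0<\eta\le1/2$ and an integer $p\ge2$, there is $\lambda\ge(\eta/p)^c$ with the following property. If $f,h$ are densities bounded by $2^B$ and $f$ is $\lambda$-spread, then $\log\|f*h\|_p\le\eta B+5$.*

**Lemma 4.** *Let $T$ be a random variable in $\mathbb F_2^n$, and let $\lambda>0$.*

*(a) There is a function $j$ of $T$ such that the density of $T$ given $j$ is bounded by $2^{B_j}$, with $\mathbb EB_j\le2\delta(T)+5$.*

*(b) There is a function $\ell$ of $T$ such that, given $\ell$, the variable $T$ lies in a coset of some $W_\ell^\perp$. Its density on that coset is $\lambda$-spread and bounded by $2^{B_\ell}$, with $\mathbb E[B_\ell+\lambda\dim W_\ell]\le2\delta(T)+7$.*

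**Lemma 5.** *For $0<\eta\le1/2$, there is $\lambda\ge\eta^c$ such that, for independent sources $X,Y$ with $X$ $\lambda$-stable,*
$$\delta(X+Y^+)\ge(2-\eta)\,\delta(X+Y)-\eta\,\delta(Y+Y').$$

**Lemma 6.** *Let $X,Y$ be independent sources with $\delta(X)\le a_1$ and $\delta(Y)\le a_2$, where $0<a_1,a_2\le R$. There is $W$ with*
$$\dim W\le R\Big(2+\log\frac{R^2}{a_1a_2}\Big)^c,\qquad \delta\big((X+Y)^W\big)\le\frac{a_1a_2}R .$$

### A. Proof of Lemma 1

Comparison with the zero space gives the dimension bound. For $W'\ge W$, the nonnegative differences $\delta((X_i)_{W'})-\delta((X_i)_W)$ sum to at most $\lambda\dim(W'/W)$. Stability follows from (2). □

### B. Proof of Lemma 2

Write $s(X)=\delta(X+X')$. Let $P(\theta,\lambda)$ state that $s(X)\le\theta\delta(X)$ for all $\lambda$-stable sources in all dimensions. By (F1), $P(1,1/8)$ holds. We show that, for $\theta\le1$ and $\lambda\le\theta/8$,
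$$P(\theta,\lambda)\ \Longrightarrow\ P(0.999\,\theta,\lambda/8).$$
Iterating this implication proves the lemma.

Assume $P(\theta,\lambda)$, and let $X$ be $\lambda/8$-stable. Put $\beta=\delta(X)$, $s=s(X)$ and $\sigma=\theta\beta-s\ge0$. We must show that $\sigma\ge\theta\beta/1000$.

*Step 1: Arbitrary sources.* Define $\Gamma(A)=\max_W[\delta(A_W)-\frac\lambda2\dim W]$. Choose $W$ for $A$ by Lemma 1. Then $\delta(A_W)\ge\lambda\dim W$, so $\delta(A_W)\le2\Gamma(A)$. By (2), (F1) and (F3),
$$s(A)\le\delta(A_W)+s(A^W)\le2\Gamma(A)+\theta\delta(A). \tag{4}$$

*Step 2: The source $Y=X^+$ is almost stable.* For every $W$,
$$\delta(Y_W)=\delta(X_W)+I(X_W;X+X')=2\delta(X_W)+s(X^W)-s.$$
The second equality uses $\delta(X+X'\mid X_W)=\delta(X_W)+s(X^W)$. Stability and (2) give $\Gamma(X^W)\le\frac\lambda8\dim W$. Applying (4) to $X^W$ therefore yields
$$\delta(Y_W)\le\tfrac\lambda2\dim W+\sigma. \tag{5}$$
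Using (4) again, we obtain $s(Y)\le\theta\delta(Y)+2\sigma$.

*Step 3: Near independence.* Take four independent copies $X_1,\dots,X_4$ of $X$. Put
$$U=X_1+X_2,\qquad T=X_1+X_3,\qquad S=X_1+X_2+X_3+X_4,$$
and let $J=I(U;T\mid S)$. The chain rule gives $2s=\delta(S)+\delta(U\mid S)$. Given $T$ and $S+T$, the source $U$ is a sum of two independent copies of $Y$. Hence
$$2s+J=s(U)+s(Y). \tag{6}$$
The source $U$ is $\lambda$-stable, so $s(U)\le\theta\delta(U)$. By Step 2 and (3), the right side of (6) is at most $2\theta\beta+2\sigma$. Thus $J\le4\sigma$. Since $s(U)\le s$, equation (6) also gives $s(Y)\ge s$.

*Step 4: Local subspaces.* Condition on $S$ and the side information, and apply Fact 2 to $U$ and $U+T$. By symmetry of the four copies, its right side averages to $3J$. Given $T$, the two variables are translates of each other.

Let $y,y'$ denote the side information of $Y,Y'$. Fact 1 now gives spaces $W=W(y,y')$ such that
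$$\mathbb E_{y,y'}\big[H((Y+Y')_W)+\delta((Y+Y')^W)\big]\le e:=36J\le144\sigma.$$
In this step and the next, quantities inside an expectation are computed for the fixed values of the side information. It follows that
$$\mathbb EH(Y_W)\le e,\qquad \mathbb EH(Y'_W)\le e,\qquad \mathbb E\dim W\ge s(Y)-e\ge s-e. \tag{7}$$

*Step 5: A common subspace.* Let $k=\lceil8/\theta\rceil$. Draw independent values $y_1,\dots,y_k,y'$, and put $W_i=W(y_i,y')$. Subadditivity of entropy for $Y'$ and (7) give
$$\mathbb E\dim(W_1+\dots+W_k)\le\delta(Y)+ke\le2\beta+ke.$$
The $W_i$ are i.i.d. given $y'$, so the expected increments of this dimension are nonincreasing. For $W_*=W_1+\dots+W_{k-1}$, we obtain
$$\mathbb E\dim(W_k\cap W_*)\ge s-2e-2\beta/k.$$
For $Y$ conditioned on $y_k$,
$$\delta(Y_{W_*})\ge\delta(Y_{W_k\cap W_*})\ge\dim(W_k\cap W_*)-H(Y_{W_k}).$$
The space $W_*$ is independent of $y_k$, so (5) applies to it. Taking expectations gives
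$$s-3e-2\beta/k\le\tfrac\lambda2(2\beta+ke)+\sigma\le\theta\beta/8+e+\sigma.$$
Substituting $s=\theta\beta-\sigma$ yields $\frac58\theta\beta\le2\sigma+4e\le578\sigma$, as required. □

### C. Proof of Lemma 3

Let $\theta=\eta/(8p)$, take $\lambda_0$ from Lemma 2 for this $\theta$, and set $\lambda=2\theta\lambda_0$. Put $F=f*h$ and $\mathcal S=\{F\ge\|F\|_p/4\}$.

For $u\in(\mathbb F_2^n)^p$, define $f_u(x)=\prod_if(x+u_i)$, and define $h_u$ in the same way. Then $\mathbb E_u\,f_u*h_u=F^p$. The weight $w(u)=\|f_u\|_1\|h_u\|_1$ therefore has mean $\|F\|_p^p\ge1$.

Draw $u$ with probability proportional to $w(u)$. Then draw $X,Y$ independently with densities proportional to $f_u,h_u$. The sum $X+Y$ has density proportional to $F^p$, so it misses $\mathcal S$ with probability at most $4^{-p}\le1/16$. Also, $w(u)<1/4$ with probability at most $1/4$. By Markov's inequality, we can fix $u$ with $w(u)\ge1/4$ and $\Pr[X+Y\in\mathcal S]\ge1/2$. For this $u$,
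$$\delta(X)+\delta(Y)\le\Delta:=2pB+2.$$

Apply Lemmas 1 and 2 to the source that equals $X$ or $Y$ according to a fair coin, with the coin as side information. Two copies have different coins with probability $1/2$. We obtain $W$ with
$$\dim W\le\Delta/\lambda_0,\qquad \delta((X+Y)^W)\le\theta\Delta.$$

This deficiency is the relative entropy from the law of $X+Y$ to its average over translates by $W^\perp$. If the averaged law gives $\mathcal S$ mass $\rho$, data processing gives $\frac12\log(1/\rho)-1\le\theta\Delta$. Hence $\mathcal S$ has relative density at least $2^{-2\theta\Delta-2}$ in some coset of $W^\perp$.

The average of $F$ on that coset is at least $2^{-2\theta\Delta-4}\|F\|_p$. Since $f$ is spread, it is also at most $2^{\lambda\dim W}\le2^{2\theta\Delta}$. Therefore $\log\|F\|_p\le4\theta\Delta+4\le\eta B+5$. □

### D. Proof of Lemma 4

(a) Let $\mu$ be the density of $T$, and put $j=\max\{0,\lceil\log\mu(T)\rceil\}$. Since $x\log(1/x)<1$ on $(0,1)$, we have $\mathbb Ej\le\delta(T)+2$. Comparison with the distribution $2^{-j-1}$ gives $H(j)\le\mathbb Ej+1$. Take $B_j=j+\log(1/\Pr[j])$.

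(b) Condition on $j$ and remove pieces of the support one at a time. Let $\rho$ be the remaining conditional mass, and let $f\le2^{B_j}/\rho$ be its normalized density. Choose an affine subspace $A$ that maximizes $2^{-\lambda\operatorname{codim}A}\,\mathbb E_Af$. The next piece $\ell$ consists of the remaining points in $A$.

Maximality shows that this piece is $\lambda$-spread on $A$ and that $\mathbb E_Af\ge2^{\lambda\operatorname{codim}A}$. We may therefore take
$$B_\ell+\lambda\dim W_\ell\le B_j+\log(1/\rho).$$
The average of the last term over the pieces is at most $\int_0^1\log(1/x)\,dx<2$. □

### E. Proof of Lemma 5

Put $\eta_0=\eta/4$ and $p=\lceil2/\eta\rceil$. Take $\lambda_1$ from Lemma 3 for $(\eta_0,p)$, and set $\lambda=\eta_0\lambda_1$.

Let $N=X+Y$ and $T=Y+Y'$, so that $N+T=X+Y'$. Write $s=\delta(N)=\delta(N+T)$ and $t=\delta(T)$. Then
$$\delta(X+Y^+)=\delta(N\mid T)=s+I(N;T). \tag{8}$$

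For each value of the side information of $Y,Y'$, apply Lemma 4(b) to $T$ with parameter $\lambda_1$. Write $W=W_\ell$. We bound the two parts of $\delta(N+T\mid\ell)\ge s$ given by (2).

*The projection.* The source $X$ is independent of the sources $Y,Y'$ and of $\ell$. Its stability gives
$$\delta((N+T)_W\mid\ell)\le\lambda\,\mathbb E\dim W\le\eta_0(2t+7). \tag{9}$$

*The fiber.* Given $\ell$, the value $T_W$ is fixed. Condition also on $N_W$, and then on the label $j$ that Lemma 4(a) assigns to $N$ within its coset. This label satisfies
$$\mathbb EB_j\le2\delta(N\mid\ell)+5=2s+2I(N;\ell)+5.$$

Translate the cosets to $W^\perp$. Let $h$ and $\nu$ be the densities of $N$ and $N+T$ given $(\ell,N_W,j)$. Let $f$ be the density of $T$ given $\ell$ alone. Since $N_W$ and $j$ are functions of $N$, $\ell$ and the side information, data processing gives
$$\mathbb E\,D(\nu\,\|\,f*h)\le I(N;T\mid\ell).$$
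Nonnegativity of the relative entropy from $\nu$ to the density proportional to $(f*h)^p$ gives
$$(1-1/p)\,D(\nu\,\|\,1)\le D(\nu\,\|\,f*h)+\log\|f*h\|_p.$$
Apply Lemma 3 with $B=B_\ell+B_j$ and average. Using (F1), $2\eta_0\le1$, and $I(N;T)=I(N;\ell)+I(N;T\mid\ell)$, we get
$$(1-1/p)\,\delta((N+T)^W\mid\ell)\le I(N;T)+2\eta_0(s+t)+12\eta_0+5. \tag{10}$$
Equations (9) and (10) imply
$$I(N;T)\ge(1-\eta)s-\eta t-8. \tag{11}$$

*Removing the constant.* A pair $(A,B)$ of independent $\lambda$-stable sources is $\lambda$-stable. To see this, let $W$ be a space of forms on the product. Let $W_1$ consist of its forms that involve only the first factor, and let $W_2$ be its restriction to the second factor. Then $\dim W=\dim W_1+\dim W_2$, and
$$H((A,B)_W)\ge H(A_{W_1})+H((A,B)_W\mid A)=H(A_{W_1})+H(B_{W_2}).$$
We may therefore apply (11) to tuples of $r$ independent copies of $X$ and of $Y$. Every term except the constant is multiplied by $r$. Letting $r\to\infty$ and using (8) completes the proof. □

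### F. Proof of Lemma 6

Put $u_i=\lfloor\log(8R/a_i)\rfloor$, $u=u_1+u_2$ and $\eta=1/(3u)$. Take $\lambda$ from Lemma 5.

Consider the sources $X,X^+,X^{++},\dots$, with *levels* $u_1,u_1-1,\dots,0$, and the corresponding sources from $Y$, with levels $u_2,\dots,0$. By (3), a source of level $v$ has deficiency at most $8R\,2^{-v}$. The total deficiency is at most $32R$.

Lemma 1 gives $W$ with $\dim W\le32R/\lambda$ for which all their fibers are $\lambda$-stable. This is the required dimension bound. Replace every source by its fiber, which commutes with the operation $A\mapsto A^+$.

Let $\kappa=2-3\eta>1$. Among all pairs from this family, allowing repetition and taking independent copies, choose $(A,B)$ to maximize
$$Q=\kappa^{\operatorname{lev}A+\operatorname{lev}B}\,\delta(A+B).$$
Assume that $\operatorname{lev}B\ge\operatorname{lev}A$. If $\operatorname{lev}B=0$, then $Q\le8R$. Otherwise, maximality gives
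$$\delta(A+B^+)\le\kappa\,\delta(A+B),\qquad \delta(B+B')\le\delta(A+B).$$
Lemma 5 then gives $(2-2\eta)\delta(A+B)\le\kappa\,\delta(A+B)$, so $Q=0$.

In both cases $Q\le8R$. Since $\kappa^u=2^u(1-\frac1{2u})^u\ge2^{u-1}$ and $2^{-u_i}\le a_i/(4R)$,
$$\delta((X+Y)^W)\le\delta(X^W+Y^W)\le8R\kappa^{-u}\le a_1a_2/R.\qquad\square$$

### G. Proof of Theorem 4

For $k=1$, take $V=G$. Now assume $k\ge2$.

*The case $L=1$.* Put $S_j=X_1+\dots+X_j$ and $V_1=G$. Suppose that $\delta_{V_j}(S_j)\le R(b/R)^j$. Apply Lemma 6 to the fibers of $S_j$ and $X_{j+1}$ over $V_j$. By (F3), we obtain $V_{j+1}\le V_j$ with
$$\delta_{V_{j+1}}(S_{j+1})\le R(b/R)^{j+1}.$$
Each step costs codimension at most $R(2+k\log R)^c$. Thus $V_k$ satisfies (1). Denote its bounds by $m_1=R(2k\log2R)^c$ and $a=R(b/R)^k$.

*General $L$.* We show by induction on $L$ that some $V$ has $\log[G:V]\le Lm_1$ and $\delta_V(S_k)\le La$.

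For $L\ge2$, the group $E=2^{L-1}G$ is an $\mathbb F_2$-space. The first case, applied to the fibers over $E$, gives $V_0\le E$ with $\log[E:V_0]\le m_1$ and $\delta_{V_0}(S_k)\le a$.

Let $G'=\{x:2^{L-1}x\in V_0\}$. Then $V_0\le G'$ and $[G:G']=[E:V_0]$, and $2^{L-1}$ annihilates $G'/V_0$. The fibers of the $X_i$ over $G'$, reduced modulo $V_0$, have deficiency at most $b$ by (F2). Induction and (F3) give $V_0\le V\le G'$ with
$$\log[G':V]\le(L-1)m_1,\qquad \delta_{V/V_0}(S_k+V_0)\le(L-1)a.$$
Adding the bounds with (F2) completes the induction.

Finally, use $LR$ in place of $R$. Since $L^2R\,(b/(LR))^k\le R(b/R)^k$, this proves (1) after enlarging $c$. □

## APPENDIX B
## PROOFS OF THEOREMS 1–3

For a static scheme, let $P_g$ be the law of all messages when the inputs are uniform with sum $g$. Let $Q_z$ be the law of the first $K-1$ messages when the first $K-1$ inputs are uniform with sum $z$. A coset in the subscript denotes the average over that coset.

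**Lemma 7.** *For a static $b$-bit scheme, $1\le k\le K-1$ and $R\ge b$, there is $V$ with $\log[G:V]\le R(2kL\log2R)^c$ such that, for every $g$ and for uniform $z\in G$,*
$$D(P_g\,\|\,P_{g+V})\le\mathbb E_zD(Q_z\,\|\,Q_{z+V})\le R(b/R)^k.$$

*Proof.* A uniform input with its message as side information is a source of deficiency at most $b$. Apply Theorem 4 to the first $k$ clients. By (F1), the sum $S$ of the first $K-1$ inputs satisfies $\delta_V(S)\le R(b/R)^k$. Since $S$ is uniform when the messages are ignored, $\delta_V(S)$ equals the middle expression.

Under both $P_g$ and $P_{g+V}$, the last input $x_K$ is uniform. Given $x_K$, the other messages have laws $Q_{g-x_K}$ and $Q_{g-x_K+V}$, respectively. Data processing gives the first inequality. □

### A. Proof of Theorem 1

Put $k=\min\{K-1,\,1+\lceil\log(b/\tau^2)\rceil\}$. Then $2\le k=O(\log(b/\tau))$, and
$$(b/\tau^2)^{1/(k-1)}\le2\,(b/\tau^2)^{1/(K-2)}.$$

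*Static schemes.* Apply Lemma 7 with $R=b(b/\tau^2)^{1/(k-1)}$. The decoder samples messages from $P_{g+V}$ and runs the server. The relative entropy is at most $\tau^2$, so Pinsker's inequality gives the claim.

*Sequential and rehashing schemes.* The first $K-1$ inputs are independent and uniform for every $g$. The seed and their messages $\mu_1,\dots,\mu_{K-1}$ can therefore be sampled without knowing $g$. Together they form the seed of the sketch. Conditioned on it, these inputs remain independent.

Let $p_i$ be the probability of $\mu_i$ given the original seed and the earlier messages. The conditional density of $x_i$ is at most $1/p_i$. Put $b'=b+\log(2k/\tau)$. There are at most $2^b$ messages, so with probability at least $1-\tau/2$ we have $p_i\ge2^{-b'}$ for all $i\le k$.

On this event, apply Theorem 4 to the first $k$ conditional inputs, with bound $b'$ and $R=b'(4b'/\tau^2)^{1/(k-1)}$. Otherwise take $V=G$. Since $b'=O(b\log(b/\tau))$, the sketch has the stated size.

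On the same event, (F1) and Pinsker's inequality show that $S=x_1+\dots+x_{K-1}$ is within distance $\tau/2$ of $S$ plus an independent uniform element of $V$. The decoder samples $S$ from its conditional law, and samples $g'$ uniformly from $g+V$. It completes the run with $x_K=g'-S$. The total error is at most $\tau$. □

### B. Proof of Theorem 2

Set $R=d/\Lambda$. If $R<b$, the claim follows from $\omega\ge1$. Otherwise apply Lemma 7 with $k=K-1$, and put $a=R(b/R)^{K-1}$. For a sufficiently large constant in $\Lambda$, both $\log[G:V]$ and $R$ are at most $d/8$. In particular, $a\le d/8$.

Let $g$ be uniform on $\{\pm1\}^d$. For a finite random variable $Z$ jointly distributed with $g$, put $v(Z)=\mathbb E\|\mathbb E[g\mid Z]\|_2^2$. Pinsker's inequality in each coordinate and independence of the coordinates give
$$v(Z)\le2\ln2\cdot I(g;Z)\le\tfrac32I(g;Z).$$

Among all $Z$ that determine $g+V$, choose one for which $v(Z)-3I(g;Z)$ is within $a$ of the supremum. Comparison with $Z=g+V$ gives
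$$v(Z)\le3I(g;Z)-v(Z)\le3d/8+a\le d/2.$$

Draw messages $M\sim P_g$, independently of $Z$ given $g$. Since $Z$ determines $P_{g+V}$, Lemma 7 gives $I(g;M\mid Z)\le a$. Comparison of $Z$ with $(Z,M)$ gives
$$\mathbb E\big\|\mathbb E[g\mid Z,M]-\mathbb E[g\mid Z]\big\|_2^2=v(Z,M)-v(Z)\le4a.$$
By unbiasedness and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac d2\le d-v(Z)&=\mathbb E\langle\hat g,\ g-\mathbb E[g\mid Z]\rangle\\&=\mathbb E\langle\hat g,\ \mathbb E[g\mid Z,M]-\mathbb E[g\mid Z]\rangle\le\sqrt{4a\omega d}.\end{aligned}$$
Thus $\omega\ge d/(16a)\ge\frac12(R/b)^{K-1}$. □

### C. Proof of Theorem 3

Put $k=\min\{K-1,\lceil\log2b\rceil\}$ and $R=b^{1+1/k}\le2b^{K/(K-1)}$. Lemma 7 gives a subgroup $V$ with $\mathbb E_zD(Q_z\|Q_{z+V})\le R/b$.

Let $z$ be uniform. Given $z$, draw $t=400b$ independent samples $U_1,\dots,U_t$ from $Q_z$. Conditional independence gives
$$I(z;U_1,\dots,U_t)\le\log[G:V]+t\,I(z;U_1\mid z+V)\le\log[G:V]+400R. \tag{12}$$

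For each possible last message $\mu$, run the server on every pair $(U_i,\mu)$ with fresh coins. The Dvoretzky–Kiefer–Wolfowitz inequality [24] states that the empirical distribution function of $t$ independent samples has uniform error above $\epsilon$ with probability at most $2e^{-2t\epsilon^2}$. Order the outputs arbitrarily and take $\epsilon=1/14$. With probability at least $1-2^{b+1}e^{-4b}\ge1/2$, every output frequency is within $1/7$ of its true probability, simultaneously for all $\mu$.

On this event, fix any $x\in G$ and average the frequencies over the last client's message distribution on input $x$. The correct value $F(z+x)$ has true probability at least $2/3$, so it is the only value whose estimate exceeds $1/2$. The samples thus determine the whole function $F(z+\cdot)$, and hence the coset $z+V_F$.

This coset is uniform among $2^{r(F)}$ possibilities. Fano's inequality and (12) give
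$$r(F)/2-1\le R(2kL\log2R)^c+400R,$$
which proves the first claim. For the zero test, $V_F=\{0\}$ and $r(F)=dL$. The second claim follows when $b\le d$, and it is immediate otherwise. □
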